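# A Short Proof of the 2L + 3 Bound for Computing the Pareto Set of a Bicriteria Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a feasible bicriteria linear program whose two criteria are bounded below and whose Pareto set in the criterion space has $L$ segments. Dubeau and Ntigura Habingabwa showed that a weighted-sum algorithm finds its $L+1$ extreme points in at most $2L+3$ calls to an exact linear program solver, whichever optimal solutions the solver returns. We give a short proof. The interval of weights splits into $L+2$ points and $L+1$ open intervals, on each of which the optimal set is constant. Apart from a trivial case with $L=0$, no two calls fall in the same one of these $2L+3$ cells. For each $L\ge1$, we also give a problem and a solver that attain the bound.

## Keywords

Bicriteria Linear Program, Pareto Set, Weighted-Sum, Dichotomic Search, Complexity

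## 1. Introduction

A producer of animal feed who is taxed on nitrogen or phosphorus excretion minimizes a weighted sum of cost and excretion [1]. In a linear model, the outcome of this choice moves only when the tax crosses one of finitely many thresholds. To predict the effect of every possible tax, one needs these thresholds and the extreme points of the Pareto set that they separate.

Dubeau and Ntigura Habingabwa [2] compute both with a solver that returns only an optimal solution. The solution need not be basic, and no dual information is used. Their main result [2, Theorem 4.11] is that $2L+3$ calls suffice when the problem is feasible, both criteria are bounded below, and the Pareto set has $L$ segments. Their proof follows the first, second and third point generated on each segment, through seven cases, and treats dominated initial points separately. Here we count the weights given to the solver instead of the points it returns. The case analysis then reduces to one chain of three implications.

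The paper is arranged as follows. Section 2 states the problem, and Section 3 derives the shape of the Pareto set from the value function. Section 4 recalls the algorithm, correcting one misprint and fixing one choice left open in [2], and proves the bound together with the correctness of the output. No lemma of [2] is used.

The algorithm refines the dichotomic search of Eisner and Severance [3], Cohon [4] and Aneja and Nair [5]. With a lexicographic solver, which returns only extreme points, that search takes $2L+1$ calls for $L\ge1$ (see [6, Section 5]). An ordinary solver may return other points, and this is the difficulty in [2]. Bökler, Ehrgott, Morris and Mutzel [6] handle such a solver by observing that at most one non-extreme efficient point is found per facet. The authors of [2] return to the complexity of their method in [7], whose full text we have not seen.

Two ideas in our proof are borrowed. Charging each cut to a new face of a polyhedron is the usual argument for algorithms of Benson type; see Hamel, Löhne and Rudloff [8, proof of Theorem 4.5] and Bökler and Mutzel [9]. Dividing a parameter range into breakpoints and open intervals is standard in parametric programming; see Adler and Monteiro [10]. Our contribution is the observation that, for the algorithm of [2], one charge accounts for every call, whether the call finds an extreme point, finds a non-extreme point, or only confirms a segment.

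Lastly, Section 5 turns the proof into an exact count for $L\ge1$ and shows that the bound can be attained.

## 2. The Bicriteria Problem

We study the problem

$$
(P)\qquad \min\ (c_1x,\ c_2x)\quad\text{subject to}\quad x\in\mathcal S=\{x\in\mathbb R^n \mid Ax=b,\ x\ge0\}.
$$

Throughout, $\mathcal S$ is nonempty and both criteria are bounded below on it. The set $\mathcal S$ may be unbounded, and $c_1,c_2$ may be linearly dependent. The image of $\mathcal S$ in the criterion space is the convex set $\mathcal S_c=\{(c_1x,c_2x)\mid x\in\mathcal S\}$.

For a point $Q=(z_1,z_2)\in\mathcal S_c$ and a weight $\lambda\in[0,1]$, put

$$
\varphi_Q(\lambda)=(1-\lambda)z_1+\lambda z_2,\qquad
\varphi(\lambda)=\min_{Q\in\mathcal S_c}\varphi_Q(\lambda),
$$

and let

$$
F(\lambda)=\{Q\in\mathcal S_c\mid \varphi_Q(\lambda)=\varphi(\lambda)\}
$$

be the set of points *optimal at* $\lambda$. The affine function $\varphi_Q$ determines $Q$, since $Q=(\varphi_Q(0),\varphi_Q(1))$.

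A *call at* $\lambda$ minimizes $[(1-\lambda)c_1+\lambda c_2]x$ over $\mathcal S$ and so returns an arbitrary point of $F(\lambda)$. All computations are exact.

## 3. Description of the Pareto Set

### 3.1. Efficient Points

A point of $\mathcal S_c$ is *efficient* if no other point of $\mathcal S_c$ is at most as large in both coordinates. The efficient points form the *Pareto set* $\mathcal E_c$. We quote two classical facts.

1) A feasible linear program in standard form whose objective is bounded below attains its minimum at one of its finitely many basic feasible solutions [11].

2) For a linear problem, a point is efficient if and only if it is optimal for some strictly positive weights [12]. That is, $\mathcal E_c=\bigcup_{0<\lambda<1}F(\lambda)$.

### 3.2. Breakpoints and Extreme Points

By the first fact, $\varphi$ is the minimum of finitely many of the functions $\varphi_Q$, so it is concave and piecewise linear. Let $t_1<\dots<t_L$ be its breakpoints in $(0,1)$, and put $t_0=0$ and $t_{L+1}=1$. For $l=0,\dots,L$ there is a point $Q_l\in\mathcal S_c$ with $\varphi=\varphi_{Q_l}$ on $[t_l,t_{l+1}]$. These points are distinct, because the slopes of the pieces are distinct. Write $I_l=(t_l,t_{l+1})$.

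The following standard description shows that $L$ and $Q_l$ have the same meaning as in [2].

**Theorem 3.1.** *We have $F(\lambda)=\{Q_l\}$ for $\lambda\in I_l$, and $F(t_l)=[Q_{l-1},Q_l]$ for $1\le l\le L$. Hence $\mathcal E_c$ is the polygonal line through $Q_0,\dots,Q_L$, and these are exactly the efficient extreme points of $\mathcal S_c$.*

**Proof.** If $Q$ is optimal at $\lambda\in I_l$, the affine function $\varphi_Q-\varphi_{Q_l}$ is nonnegative on $I_l$ and vanishes at an interior point. It is therefore zero, and $Q=Q_l$.

If $Q$ is optimal at $t_l$, with $1\le l\le L$, then $\varphi_Q\ge\varphi$ with equality at $t_l$. Its slope thus lies between those of $\varphi_{Q_{l-1}}$ and $\varphi_{Q_l}$, so it is a convex combination of these two functions and $Q\in[Q_{l-1},Q_l]$. Conversely, this segment lies in the convex set $F(t_l)$.

The second fact now gives $\mathcal E_c$. Each $Q_l$ is extreme, being the unique minimizer of a linear function on $\mathcal S_c$. Every other point of $\mathcal E_c$ is interior to a segment. ∎

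## 4. Computing the Pareto Set

### 4.1. Preliminaries

We partition $[0,1]$ into the $2L+3$ *cells*

$$
\{t_0\},\ I_0,\ \{t_1\},\ I_1,\ \dots,\ \{t_L\},\ I_L,\ \{t_{L+1}\}.
$$

**Theorem 4.1.** *(a) The set $F(\lambda)$ is constant on each cell. (b) A point optimal at two weights is optimal at every weight between them.*

**Proof.** Part (a) follows from the first assertion of Theorem 3.1. Part (b) holds because $\varphi_Q-\varphi$ is convex and nonnegative. ∎

### 4.2. Algorithm

The algorithm of [2] keeps a list of points, each with a stored closed interval of weights. The intervals appear in increasing order. Suppose that $Q^-$ and $Q^+$ are neighbours in the list, that the interval of $Q^-$ ends at $\alpha$, and that the interval of $Q^+$ begins at $\beta>\alpha$. We then call the open interval $(\alpha,\beta)$ a *gap*.

**Algorithm**

**STEP 0.** Make calls at $0$ and at $1$. List the two answers, with intervals $[0,0]$ and $[1,1]$.

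**STEP 1.** While a gap exists, choose any gap $(\alpha,\beta)$, with its neighbours $Q^-$ and $Q^+$, and perform the following pass.

(A) Find $\lambda^*\in[\alpha,\beta]$ such that $\varphi_{Q^-}(\lambda^*)=\varphi_{Q^+}(\lambda^*)$.

(B) Make a call at $\lambda^*$, and let $Q^*$ be the answer.

(C) Update the list.

- I) If $\varphi_{Q^*}(\lambda^*)=\varphi_{Q^-}(\lambda^*)$, extend the intervals of $Q^-$ and $Q^+$ to $\lambda^*$.
- II) Otherwise, insert $Q^*$ between $Q^-$ and $Q^+$ with the interval $[\lambda^*,\lambda^*]$. Extend this interval to $\alpha$ if $\varphi_{Q^*}(\alpha)=\varphi_{Q^-}(\alpha)$, and to $\beta$ if $\varphi_{Q^*}(\beta)=\varphi_{Q^+}(\beta)$.

**STEP 2.** Delete the entries whose interval is a single weight.

**STEP 3.** Output the list.

**Remark 4.2.** *The extension to $\alpha$ is printed in [2, STEP 1-C-II-c] as a change of the upper endpoint. The lower endpoint is meant, as the proof there confirms. Also, [2] leaves $\lambda^*$ undetermined when the two initial answers coincide, and we take $\lambda^*=0$. An interior choice uses the same three calls but lists the only extreme point twice.*

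### 4.3. Complexity

Call a run *trivial* if one of the two initial answers is optimal at both $0$ and $1$. We first record what the updates preserve in all other runs.

**Theorem 4.3.** *In a nontrivial run, the following hold after STEP 0 and after each pass.*

*1) Each listed point is optimal on its stored interval and differs from its neighbours.*

*2) No gap contains the weight of a previous call.*

*3) At each gap $(\alpha,\beta)$, we have $Q^+\notin F(\alpha)$ and $Q^-\notin F(\beta)$.*

**Proof.** After STEP 0 these follow from nontriviality. Assume them before a pass. By 1), the function $\varphi_{Q^-}-\varphi_{Q^+}$ is nonpositive at $\alpha$ and nonnegative at $\beta$, so $\lambda^*$ exists. The tests in (C) extend an interval only to a weight at which its point is optimal, so optimality on the stored intervals persists by Theorem 4.1(b).

In case I the gap disappears. In case II, neither $Q^-$ nor $Q^+$ is optimal at $\lambda^*$, so both differ from $Q^*$. The only possible new gaps are $(\alpha,\lambda^*)$, which remains only if $Q^*\notin F(\alpha)$, and $(\lambda^*,\beta)$, which remains only if $Q^*\notin F(\beta)$. They satisfy 2) and 3). The other gaps are unchanged and do not meet $[\alpha,\beta]$. ∎

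The next statement is the whole counting argument.

**Theorem 4.4.** *In a nontrivial run, no two calls are made in the same cell.*

**Proof.** The initial calls are in the cells $\{0\}$ and $\{1\}$. Consider a pass. If $\alpha$ and $\lambda^*$ were in the same cell, then $F(\alpha)=F(\lambda^*)$, and since $\varphi_{Q^-}(\lambda^*)=\varphi_{Q^+}(\lambda^*)$ we would have

$$
Q^-\in F(\alpha)\ \Longrightarrow\ Q^-\in F(\lambda^*)\ \Longrightarrow\ Q^+\in F(\lambda^*)\ \Longrightarrow\ Q^+\in F(\alpha).
$$

The first statement is true by 1), and the last is false by 3). So the cell of $\lambda^*$ does not contain $\alpha$, and by symmetry it does not contain $\beta$. Being an interval, it lies inside $(\alpha,\beta)$. By 2), it contains no previous call. ∎

**Theorem 4.5.** *Let $(P)$ be feasible, with both criteria bounded below. For any choice of gaps and any optimal answers from the solver, the algorithm stops after at most $2L+3$ calls. It outputs exactly the extreme points $Q_0,\dots,Q_L$ of the Pareto set, with the intervals $[t_l,t_{l+1}]$.*

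**Proof.** In a nontrivial run, the bound follows from Theorem 4.4, since there are $2L+3$ cells.

When STEP 1 ends there is no gap, so the stored intervals cover $[0,1]$. The entries whose intervals meet a given $I_l$ are consecutive, and all of them carry the point $Q_l$, by 1) and Theorem 3.1. Neighbours differ, so there is exactly one such entry. Its closed interval contains $I_l$ and meets no other $I_k$, and hence equals $[t_l,t_{l+1}]$. An interval that meets no $I_l$ is a single weight, so STEP 2 deletes all other entries.

In a trivial run, one initial answer is optimal on all of $[0,1]$ by Theorem 4.1(b), so $L=0$. The first pass has $\lambda^*=0$ if the second answer is optimal at $0$, and $\lambda^*=1$ otherwise. Case I applies and leaves $Q_0$ with the interval $[0,1]$, while the other entry is deleted in STEP 2. There are $3=2L+3$ calls. ∎

## 5. An Application: Exact Counts

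### 5.1. Number of Calls

Let $L\ge1$, so that the run is nontrivial. Every endpoint of a stored interval is the weight of a call. By Theorem 4.5, a call is therefore made at each of $t_0,\dots,t_{L+1}$. By Theorem 4.4, the number of calls is exactly

$$
L+2+\nu,
$$

where $\nu\le L+1$ is the number of open cells in which a call is made.

For the three pig diet problems, [2] reports $22$, $45$ and $12$ calls, with $L=10$, $22$ and $5$. In exact arithmetic these counts correspond to $\nu=10$, $21$ and $5$, that is, to one, two and one unvisited open cells.

### 5.2. A Problem Attaining the Bound

Fix $L\ge1$. Take nonnegative variables $x_0,\dots,x_L,s_1,s_2$ with $\sum_l x_l=1$, and the criteria

$$
z_1=\sum_{l=0}^L l^2x_l+s_1,\qquad z_2=\sum_{l=0}^L(L-l)^2x_l+s_2 .
$$

Since

$$
(1-\lambda)l^2+\lambda(L-l)^2=(l-\lambda L)^2+\lambda(1-\lambda)L^2,
$$

we have $Q_l=(l^2,(L-l)^2)$ for $0\le l\le L$, and $t_l=(2l-1)/(2L)$ for $1\le l\le L$. The sets $F(0)$ and $F(1)$ are rays, and the other sets $F(t_l)$ are segments.

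Let the solver return a non-extreme point of $F(\lambda)$ whenever there is one. Then $Q_l$ can be obtained only by a call in $I_l$. Since every $Q_l$ is output, $\nu=L+1$, and the algorithm makes exactly $2L+3$ calls.

## 6. Conclusion

The number $2L+3$ in the theorem of Dubeau and Ntigura Habingabwa is the number of cells of the interval of weights. Outside the trivial case, the tests in their algorithm force each new weight into a cell not visited before, whatever optimal point the solver returns. Non-extreme answers, dominated initial points and the order in which gaps are treated therefore need no separate analysis.
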